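# Worlds as Memory: The Space Complexity of S5 Epistemic Planning with Bookkeeping and Bounded Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on attention can make epistemic planning decidable by limiting the size of the states that plans reach. We prove a quantitative converse for knowledge (S5). Every planning domain can be extended, by assignments of modal depth at most one to fresh atoms, so that each world of any reachable bisimulation-contracted state serves as a tape cell of a Turing machine. The extension changes no indistinguishability relation. For classes of domains closed under such extensions, counting worlds therefore gives nearly matching upper and lower space bounds for plan existence. We apply this to planning with factual change and a pooled attention budget. For every finite system of attention signals and every budget, we determine whether plan existence is decidable and, if it is, for which $k$ it is $k$-EXPSPACE-complete.

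## 1 Introduction

Planning based on Dynamic Epistemic Logic (DEL) is undecidable [5,3]. Bounding the modal depth of actions helps little. Propositional actions give a decidable problem [16], but preconditions of depth one already do not, even without postconditions [1].

Belardinelli and Rendsvig [4] leave formulas unrestricted and make learning consume a bounded resource, attention. Their No Free Lunch actions have a decidable plan existence problem, because states stop growing once attention is spent. These actions change no facts, and it is common knowledge what each agent attends to. The authors leave for future work both the complexity of planning and the removal of the common knowledge assumption. Behind these lies a general question: *if we restrict how information flows, but not what actions may say, what determines the complexity of planning?*

We answer this question for S5 states and actions with postconditions. The *width* of a planning domain is the supremum of the numbers of worlds in its reachable states, after bisimulation contraction. Forward search solves a task of size $n$ and width $m$ in nondeterministic space $n^{O(1)}m\log(2m)$. Our main result, Theorem 1, is that *every* domain of width $m$ can emulate nondeterministic space $m$ once it is given some *bookkeeping*: fresh atoms, and assignments of modal depth at most one to them. The bookkeeping is computed in polynomial time, with no knowledge of how or why the states grow.

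So, for a class closed under bookkeeping, exhibiting large states is enough to prove hardness. In the limiting case, one domain of infinite width makes the class undecidable (Theorem 2).

The difficulty is that an arbitrary state does not look like a tape. Its worlds have no names and no order, and their number may dwarf the number of atoms. An agent's information cell may hold arbitrarily many worlds that only deep formulas tell apart. We show that $2|I|+1$ suitable bits per world, where $I$ is the set of agents, let one fixed program list the worlds of any contracted state. The domain need not be able to compute these bits. Once the worlds of one state can be listed, the planner can write into them the bits needed for the next state.

We then drop common knowledge of attention. A *signal system* describes what each agent sees when attention is paid, and a budget $N$ bounds the number of signals in each history. The system is *hierarchical* if the groups that can notice a signal are nested, and whoever notices a signal knows who else does. Let $\ell$ be the number of these groups other than $I$. With postconditions allowed, plan existence is $(1+\min(N,\ell))$-EXPSPACE-complete if the system is hierarchical or $N=1$, and undecidable otherwise (Theorem 3).

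Sec. 2 defines width and bookkeeping. Sec. 3 proves the emulation theorem. Sec. 4 derives the results on planning and attention. Sec. 5 discusses their limits.

To our knowledge, earlier lower bounds for epistemic planning [1,3,5,6] design their own domains, whose states have a shape suited to the reduction. Here the domain is given. The lowest level of Theorem 3 is in line with the EXPSPACE-completeness of conformant planning [10]. That hierarchy gives decidability at the price of a tower of exponentials is familiar from games and distributed synthesis [12,9]. In our setting only the *noticing* of signals must be hierarchical, and what agents learn on noticing them is unrestricted.

Several of our tools are classical: depth-first trees [15], recursive types of trees [2], and nested encodings of towers [14]. Iterated modal assignments are studied in [11], and finite-state networks emulate linear space along a path in [8]. Short labels guide a finite automaton through a graph in [7]. That automaton can choose among numbered edges, whereas a modal operator cannot choose among worlds.

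Three counting lemmas are sketched in Sec. 4 and proved in full in the Proof Appendix.

## 2 States, Actions and Bookkeeping

### 2.1 Language and States

Let $I\neq\emptyset$ be a finite set of agents and $P$ a finite set of atoms. Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\qquad(p\in P,\ i\in I),$$
and $\hat K_i$ abbreviates $\neg K_i\neg$.

**Definition 1.** A *state* is a tuple $s=(W,R,V,w)$, with $W$ a finite set of worlds, each $R_i$ an equivalence relation on $W$, $V$ a valuation, and $w\in W$ the *actual world*. Truth and bisimilarity are defined as usual.

The *connected part* of $s$ consists of the worlds reachable from $w$ along the relations. The state is *contracted* if it equals its connected part and no two distinct worlds are bisimilar. The *contraction* $[s]$ is the quotient of the connected part by bisimilarity.

### 2.2 Actions and Domains

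**Definition 2.** An *action* is a tuple $X=(E,Q,pre,post,e)$, with $E$ a finite set of events, each $Q_i$ an equivalence relation on $E$, and $e\in E$ the *actual event*. For $f\in E$ and $p\in P$, $pre(f)$ and $post(f)(p)$ are formulas.

$X$ is *applicable* to $s$ if $pre(e)$ holds at $w$. The *update* $s\otimes X$ then has as worlds the pairs $(u,f)$ such that $pre(f)$ holds at $u$. Relations are defined componentwise, $p$ holds at $(u,f)$ iff $post(f)(p)$ holds at $u$, and $(w,e)$ is actual.

Atoms not mentioned in the description of an event keep their values. We use the following standard facts (see [5,6]). The contraction $[s]$ is a contracted state bisimilar to $s$, computable in polynomial time by partition refinement. Bisimilar states satisfy the same formulas, have isomorphic contractions, and have bisimilar updates.

**Definition 3.** A *domain* $D=(P,s_0,\Sigma)$ consists of a finite set of atoms, an initial state and a finite set of actions, with pairwise disjoint sets of events. A state is *reachable* if it results from $s_0$ by a sequence of applicable actions from $\Sigma$. The *width* $\mathrm{wd}(D)\in\mathbb N\cup\{\infty\}$ is the supremum, over reachable $s$, of the number of worlds of $[s]$.

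A *task* $(D,\varphi)$ is *solvable* if some reachable state satisfies $\varphi$ at its actual world. For a class $\mathcal D$ of domains, $\mathsf{PlanEx}\text{-}\mathcal D$ asks whether a given task with $D\in\mathcal D$ is solvable.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE consists of the problems solvable in space $\exp_k(n^{O(1)})$.

### 2.3 Bookkeeping

**Definition 4.** A *note* is an action with one event, precondition $\top$, and postconditions of modal depth at most one. A *bookkeeping extension* of $D$ is obtained by

1. adding finitely many new atoms, with any valuation in $s_0$;
2. letting each event of $D$ also set some new atoms to $\top$ or $\bot$;
3. adding finitely many notes that change only new atoms.

A class is *closed under bookkeeping* if it contains all bookkeeping extensions of its members.

A note changes only the valuation, so we write it as an assignment $r:=\varphi$, or as several simultaneous ones.

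Up to isomorphism, forgetting the new atoms turns the reachable states of an extension into exactly those of $D$. Thus bookkeeping creates no worlds, alters no relations, and spends no attention. A class that only restricts who may observe what, when, and at what cost is closed under bookkeeping, provided that it permits steps in which nobody observes anything.

## 3 Emulation Results

We identify a formula with the set of worlds where it holds, and use atoms as registers that store sets of worlds.

### 3.1 Charts

Every node of a tree counts as its own ancestor and descendant.

**Lemma 1.** Every contracted state has a tree on $W$, rooted at $w$, and maps $o_i:W\to W$ for $i\in I$, such that:

- (T1) $o_i(u)\,R_i\,u$, and $o_i$ is constant on each $R_i$-class;
- (T2) $o_i(u)$ is an ancestor of $u$;
- (T3) the parent of each $u\neq w$ is $o_i(u)$ for some $i$.

*Proof.* Search depth-first from $w$. When the visit to a world $v$ begins, $v$ becomes, for each $i$, the *owner* of its $R_i$-class, unless that class already has an owner. Then, as long as a class owned by $v$ contains an unvisited world $u$, make $u$ a child of $v$ and visit $u$.

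A class with a visited member has an owner, so all its members are eventually visited. By connectedness, every world is visited. Let $o_i(u)$ be the owner of the $R_i$-class of $u$. Then (T1) and (T3) hold by construction. The owner of a class is its first visited member, and the other members are visited during the visit to the owner. This gives (T2). ∎

**Definition 5.** Given such a tree and maps, their *chart* is the following valuation of $2|I|+1$ new atoms:
$$root=\{w\},\qquad own_i=\{u: o_i(u)=u\},\qquad in_i=\{u\neq w: o_i(u)\text{ is the parent of }u\}.$$

In a charted state, for any set of worlds $U$, the formula $\hat K_i(own_i\wedge U)$ defines $\{u:o_i(u)\in U\}$. By (T1) and (T3), the formulas
$$\mathrm{up}(U)=\bigvee_{i\in I}\big(own_i\wedge\hat K_i(in_i\wedge U)\big),\qquad
\mathrm{down}(U)=\bigvee_{i\in I}\big(in_i\wedge\hat K_i(own_i\wedge U)\big)$$
define the parents and the children of the members of $U$, respectively.

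Let $\mathrm{dp}(u)$ be the depth of $u$ in the tree. A *level* is the set of all worlds of one depth. The *type* of $u$ is defined from the leaves upwards. It consists of

- the depth $\mathrm{dp}(u)$ and the set of atoms of $P$ true at $u$;
- the numbers $\mathrm{dp}(o_i(u))$, for $i\in I$;
- the set of types of the children of $u$.

**Lemma 2.** In a contracted state, distinct siblings have distinct types.

*Proof.* Let the *address* of $u$ be the list of types on the path from $w$ to $u$. Siblings of equal type have equal addresses, so it suffices to show that equality of addresses is a bisimulation. It is symmetric and respects the atoms of $P$.

Let $u$ and $u'$ have the same address, and let $uR_iv$. Put $o=o_i(u)=o_i(v)$ and $o'=o_i(u')$. The types of $u$ and $u'$ give $\mathrm{dp}(o)=\mathrm{dp}(o')$. By (T2), $o$ and $o'$ therefore have the same address.

Again by (T2), $v$ is a descendant of $o$. Worlds of equal type have the same set of child types. So the path from $o$ down to $v$ can be matched step by step from $o'$, reaching a world $v'$ with the address of $v$. Now $o_i(v')$ is the ancestor of $v'$ at depth $\mathrm{dp}(o_i(v))=\mathrm{dp}(o')$, and this ancestor is $o'$. Hence $u'R_iv'$. ∎

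### 3.2 Listing the Worlds

A *program* is a finite flowchart with a start node and a halt node. Each edge carries either an assignment $r:=\varphi$ of modal depth at most one, or a propositional test. Assignments act at all worlds. Tests are evaluated *at the actual world only*. A program is *deterministic* if each node other than the halt node has either one outgoing assignment or two outgoing complementary tests.

**Lemma 3.** From $I$ and $P$ one can compute in polynomial time a deterministic program $\mathsf{Enum}$, with a distinguished register $C$ and a distinguished output node, such that:

1. It assigns only its own registers, clears them at the start, and otherwise reads only $P$ and the chart atoms.
2. On a state that is contracted over $P$ and carries a chart, it halts. The values of $C$ at its visits to the output node are the singletons $\{u\}$, $u\in W$, each occurring once.

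*Proof.* We describe the program and verify it on charted contracted states.

*Emptiness tests.* To test whether a set $U$ is empty, put $A:=U$ and $B:=\bot$. Then repeat
$$A:=A\vee\mathrm{up}(A);\qquad B:=\neg\mathrm{up}(\neg B)$$
until $B$ holds at $w$. After $k$ rounds, $B$ is the set of worlds of height less than $k$. So the loop ends, and it does so after more rounds than the depth of any world. At that point $A$ holds at $w$ iff $U\neq\emptyset$.

We may therefore use emptiness and equality tests on sets. In particular, the program can scan the nonempty levels $root,\mathrm{down}(root),\dots$ in order.

*Selecting a type.* Let $\mathrm{split}(U,Z)$ be the instruction "if $U\cap Z\neq\emptyset$ then $U:=U\cap Z$". It keeps a nonempty $U$ nonempty, and leaves it inside $Z$ or disjoint from $Z$. For a nonempty subset $U$ of one level, passed by value, define the recursive procedure $\mathsf{Same}(U)$:

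1. For each $p\in P$: $\mathrm{split}(U,p)$.
2. For each $i\in I$ and each nonempty level $L$: $\mathrm{split}(U,\hat K_i(own_i\wedge L))$.
3. $Y:=\mathrm{down}(U)$.
4. While $Y\ne\emptyset$: $\ Z:=\mathsf{Same}(Y)$; $\ Y:=Y\setminus Z$; $\ \mathrm{split}(U,\mathrm{up}(Z))$.
5. Return $U$.

We claim that the result is nonempty and consists of all members of the argument that have some one type. We use induction from the deepest level upwards.

After line 2, the remaining worlds agree on $P$ and on the depths of their owners. Let $U_3$ be the value of $U$ at line 3. By induction, the sets $Z$ in line 4 run through the classes of equal type in $\mathrm{down}(U_3)$. A member of $U_3$ lies in $\mathrm{up}(Z)$ iff it has a child of the corresponding type. So the final survivors also have the same set of child types, and hence the same type. Conversely, none of the splits separates two current members of equal type. This proves the claim.

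*Removing the recursion.* A suspended call needs to remember only $U$ and $Y$, as there is just one place where a recursive call occurs. The sets $U$ of the suspended calls are nonempty and lie in distinct levels, the most recent one deepest. Each $Y$ lies in the level just below its $U$. So the whole stack fits in two registers $\bar U$ and $\bar Y$, which hold the unions of these sets.

To make a recursive call, add $U$ to $\bar U$ and $Y$ to $\bar Y$, put $U:=Y$, and go to line 1.

To return, put $Z:=U$. If $\bar U=\emptyset$, the outermost call has finished. Otherwise find the deepest level $L$ that meets $\bar U$, and put
$$U:=\bar U\cap L,\qquad Y:=\bar Y\cap\mathrm{down}(L).$$
Remove these sets from $\bar U$ and $\bar Y$, and resume line 4 after the call.

*The main loop.* Put $M:=\top$. While $M\neq\emptyset$, do the following.

- Compute the set $M^*$ of ancestors of members of $M$, by iterating $\mathrm{up}$.
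- Put $C:=root$. While $C\cap M=\emptyset$, put $C:=\mathsf{Same}(\mathrm{down}(C)\cap M^*)$.
- Output $C$ and put $M:=M\setminus C$.

A world in $M^*\setminus M$ has a child in $M^*$. By the claim and Lemma 2, $C$ is thus always a singleton inside $M^*$. It descends until it reaches a member of $M$. So each round outputs one new world, until none is left. ∎

### 3.3 Carrying a Chart through an Update

An update may destroy a chart, since it deletes and duplicates worlds and splits classes. The next lemma prepares the new chart before the update takes place.

**Lemma 4.** From $D$ one can compute in polynomial time a bookkeeping extension $D_1$ with the following property. For every state $s$ reachable in $D$, some state reachable in $D_1$ is bisimilar to $[s]$ equipped with a chart, all other new atoms being false.

*Proof.* The new atoms are the chart atoms, the registers of $\mathsf{Enum}$, and, for each event $e$ of $D$, an atom $ev_e$ and a copy $r_e$ of each chart atom $r$.

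In the initial state, the chart atoms are pulled back from a chart of $[s_0]$ along the quotient map, and are false outside the connected part. The other new atoms are false. Each event $e$ of $D$ additionally sets $ev_e$ to $\top$ and every other $ev_f$ to $\bot$. The notes are:

- each assignment of $\mathsf{Enum}$;
- $r_e:=r_e\vee C$, for each $r$ and $e$;
- a note $\mathsf{load}$, which performs $r:=\bigvee_e(ev_e\wedge r_e)$ for all chart atoms $r$ and simultaneously clears all other new atoms.

The property holds for $s_0$. Suppose that it holds for $s$, and let $X\in\Sigma$ be applicable to $s$. Since updates preserve bisimilarity, we may work in the charted state $c=[s]$ itself.

Working over the atoms $P$, let $\pi$ be the quotient map from the connected part of $c\otimes X$ onto $[c\otimes X]\cong[s\otimes X]$. Choose a chart of $[c\otimes X]$.

The planner now applies, in order, the assignments of the run of $\mathsf{Enum}$ on $c$. At the output $\{u\}$, it applies $r_e:=r_e\vee C$ for exactly those $r$ and $e$ such that $\pi(u,e)$ is defined and satisfies $r$ in the chosen chart. This does not disturb the run. The planner then applies the extended action $X$, which is applicable because its preconditions mention only $P$. Finally it applies $\mathsf{load}$.

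In the resulting state, a chart atom holds at a world $(u,e)$ of the connected part iff it holds at $\pi(u,e)$. All other new atoms are false. So the graph of $\pi$ is the required bisimulation. ∎

### 3.4 Emulating a Machine

Our Turing machines are nondeterministic and have a single one-way infinite tape. A machine accepts *within $m$ cells* if the input and some accepting run stay in the first $m$ cells.

**Theorem 1.** From a domain $D$, a Turing machine $T$ and a word $x$, one can compute in polynomial time a bookkeeping extension $D'$ of $D$ and an atom $goal$ such that:

1. if $T$ accepts $x$ within $m$ cells for some $m\le\mathrm{wd}(D)$, then $(D',goal)$ is solvable;
2. if $(D',goal)$ is solvable, then $T$ accepts $x$.

*Proof.* The planner is free to write something other than a chart on the chart atoms. The emulation must therefore be sound on every state.

*A sweeping machine.* A sweeping machine has a finite control and a tape of $m$ cells, initially blank. In each *pass* it visits the cells from left to right. At each cell it takes a transition that reads a symbol $\gamma$ and writes a symbol $\gamma'$. At the end of a pass it takes a transition on its control alone, and only then may it accept.

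From $T$ and $x$, build in polynomial time a sweeping machine that accepts on $m$ cells iff $T$ accepts $x$ within $m$ cells. Its first pass writes the initial configuration. Each later pass writes a successor configuration, guessing a left move one cell in advance and checking the guess at the next cell. It fails if a configuration does not fit, and accepts after writing an accepting one.

*A program.* The program $\mathsf{Sim}$ keeps the control of the sweeping machine in its flowchart. Besides the registers of $\mathsf{Enum}$, it has new registers $S,H,F$, and $t_\gamma$ for each tape symbol $\gamma$. It first makes $t_{\mathrm{blank}}$ true and the other $t_\gamma$ false everywhere. For each pass it puts $S:=\bot$ and runs $\mathsf{Enum}$. At each output it does the following.

1. Put $H:=C\setminus S$, and then $S:=S\cup C$.
2. Choose a transition from the current control state, reading $\gamma$ and writing $\gamma'$.
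3. Put $F:=H\cap t_\gamma$. Apply $F:=\bigvee_i\hat K_iF$ any number of times. Test $F$.
4. Add $H$ to $t_{\gamma'}$ and remove it from every other $t_\delta$.

When $\mathsf{Enum}$ halts, $\mathsf{Sim}$ takes an end-of-pass transition. It halts if that transition accepts, and otherwise starts a new pass.

On a charted contracted state with $m$ worlds, the sets $H$ are the $m$ singletons, in the same order in every pass. By connectedness, the test in step 3 can be passed whenever $H\cap t_\gamma\neq\emptyset$. So if the sweeping machine accepts on $m$ cells, then $\mathsf{Sim}$ has a halting run.

Conversely, take a halting run of $\mathsf{Sim}$ on *any* state. Every pass of this run is completed. By Lemma 3(1), and since $\mathsf{Sim}$ changes neither $P$ nor the chart atoms, the deterministic program $\mathsf{Enum}$ produces the same outputs $C_1,\dots,C_m$ in every pass. So the sets
$$H_j=C_j\setminus(C_1\cup\dots\cup C_{j-1})$$
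are pairwise disjoint and the same in every pass.

By induction along the run, all worlds of $H_j$ carry the symbol last written at the $j$th output (initially the blank), and no other symbol. The test in step 3 succeeds only if $H_j\cap t_\gamma\neq\emptyset$, and hence only if $\gamma$ is that symbol. The chosen transitions thus form an accepting run of the sweeping machine on $m$ cells, and $T$ accepts $x$.

*A domain.* Extend $D_1$ from Lemma 4 by the new registers of $\mathsf{Sim}$ and by an atom $at_q$ for each node $q$ of $\mathsf{Sim}$. All these atoms are initially false. Let every action of $D_1$ also clear all atoms $at_q$. Add the following notes, each of which clears the atoms $at_q$ that it does not otherwise assign:

- a note $\mathsf{begin}$, with $at_{\mathrm{start}}:=\top$;
- for an edge from $q$ to $q'$ with assignment $r:=\varphi$, a note with $r:=\varphi$ and $at_{q'}:=at_q$;
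- for an edge from $q$ to $q'$ with test $\psi$, a note with $at_{q'}:=at_q\wedge\psi$.

The result $D'$ is a bookkeeping extension of $D$. Let $goal=at_{\mathrm{halt}}$.

By induction on the length of a plan, $at_q$ holds at the actual world afterwards iff the plan ends with $\mathsf{begin}$ followed by the notes of a run of $\mathsf{Sim}$ from the start node to $q$. So a solution contains a halting run of $\mathsf{Sim}$, which proves (2).

For (1), choose a reachable $s$ such that $[s]$ has at least $m$ worlds. Reach its charted version by Lemma 4, apply $\mathsf{begin}$, and follow a halting run of $\mathsf{Sim}$. ∎

## 4 Epistemic Planning

### 4.1 Width and Complexity

**Theorem 2.** Let $\mathcal D$ be a class of S5 domains closed under bookkeeping.

1. A task of size $n$ over a domain of finite width $m$ can be decided in nondeterministic space $n^{O(1)}m\log(2m)$, and in deterministic space $(n+m)^{O(1)}$. The algorithms need not be told $m$.
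2. Let $f(n)>n$, and let $D_n\in\mathcal D$ have size $n^{O(1)}$ and width at least $f(n)$. Every language in $\mathrm{NSPACE}(f)$ reduces to $\mathsf{PlanEx}\text{-}\mathcal D$ in polynomial time, if the reduction is given $D_n$ on inputs of length $n$. In particular, the problem is $\mathrm{NSPACE}(f)$-hard if $D_n$ is computable in time $n^{O(1)}$.
3. If some $D\in\mathcal D$ has infinite width, then $\mathsf{PlanEx}\text{-}\mathcal D$ is undecidable, already for one fixed domain of $\mathcal D$.

*Proof.* (1) Guess a plan action by action, storing only the current contracted state. Each update has at most $mn$ worlds. Relations are stored as class numbers, formulas are evaluated with one bit per world and subformula, and partition refinement needs a constant number of class numbers per world. This gives the nondeterministic bound, on every branch.

For the deterministic bound, try $b=1,2,\dots$ in turn. By Savitch's theorem [13], reachability among configurations of size $b$ can be tested in space polynomial in $n+b$. Accept if an accepting configuration is reachable. Reject if none is and no reachable configuration asks for more than $b$ cells.

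(2) By tape compression, the language is recognized by a machine $T$ that accepts each of its members $x$ within $f(|x|)$ cells. Apply Theorem 1 to $D_{|x|}$, $T$ and $x$.

(3) If $\mathrm{wd}(D)=\infty$, the task of Theorem 1 is solvable iff $T$ accepts $x$. This gives undecidability. To fix the domain, we move the input into the goal.

Take $T$ such that $\{n: T\text{ accepts }1^n\}$ is undecidable. Add to $D_1$ an atom $z$, initially false, and a note $z:=z\vee C$. Let $\mathsf{Sim}$ begin with $z':=z$, for a new register $z'$. At each cell of the first pass, let it test $z'$ and then put $z':=\mathrm{up}(z')$. It writes the input symbol $1$ on the cells before the first successful test and blanks from there on, and it fails if no test succeeds.

Thus $\mathsf{Sim}$ emulates $T$ on $1^n$, where $n$ is least such that $\mathrm{up}^n(z)$ holds at the actual world. The resulting domain does not depend on $n$. Let
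$$\varphi_n=goal\wedge\mathrm{up}^n(z)\wedge\bigwedge_{j<n}\neg\mathrm{up}^j(z).$$
As $\mathsf{Sim}$ changes neither $z$ nor the chart atoms, $\varphi_n$ can be achieved only if $T$ accepts $1^n$.

Conversely, suppose that $T$ accepts $1^n$. For fixed $I$ and $P$, only finitely many types occur in trees of depth less than $n$. By Lemma 2, such trees have bounded size. So $D$ reaches a contracted state that is large enough for the accepting run and whose tree has a world of depth $n$. Reach it with its chart, mark that world alone with $z$ by following $\mathsf{Enum}$, and run $\mathsf{Sim}$. This achieves $\varphi_n$. ∎

### 4.2 Planning with Attention

We now allow agents to be uncertain about who pays attention. We describe the visible side of paying attention by a signal.

**Definition 6.** A *signal system* $\mathcal S$ is a finite set of *signals*, including a *silent* signal $0$, with an equivalence relation $\approx_i$ for each agent. Agent $i$ *notices* $g$ if $g\not\approx_i0$. The *audience* $\mathrm{aud}(g)$ is the set of agents who notice $g$, and must be nonempty for $g\neq0$.

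Let $\ell$ be the number of distinct audiences other than $\emptyset$ and $I$. The system is *hierarchical* if

- (H1) the audiences are linearly ordered by inclusion, and
- (H2) $i\in\mathrm{aud}(g)$ and $g\approx_ig'$ imply $\mathrm{aud}(g)=\mathrm{aud}(g')$.

**Definition 7.** Let $N\geq1$. The class $\mathcal D(\mathcal S,N)$ consists of the following domains. Their atoms include $(\alpha=0),\dots,(\alpha=N)$, exactly one of which holds at each initial world. Each event $e$ carries a signal $sg(e)$, and for all events $e,f$ of one action:

- (A1) If $sg(e)\neq0$, then $pre(e)$ has the conjunct $\neg(\alpha=0)$ and $e$ lowers $\alpha$ by one. Otherwise $e$ leaves $\alpha$ unchanged.
- (A2) If $eQ_if$, then $sg(e)\approx_i sg(f)$.
- (A3) If $i$ notices neither $sg(e)$ nor $sg(f)$, then $eQ_if$.

Condition (A3) is our version of No Free Lunch. An agent who notices no signal cannot discriminate further among the events, while an agent who notices one may learn anything about the event.

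Unlike [4], we allow factual change and pool the budget. Individual budgets can be kept in ordinary atoms. If each non-silent event costs some agent at least one unit, they imply a pooled budget equal to their sum.

The class $\mathcal D(\mathcal S,N)$ is closed under bookkeeping, with notes carrying the silent signal. By Theorem 2, it remains only to count worlds. Fix $I$, $\mathcal S$ and $N$, and put $d=\min(N,\ell)$.

**Lemma 5.** If $\mathcal S$ is hierarchical or $N=1$, then every domain of size $n$ in $\mathcal D(\mathcal S,N)$ has width at most $\exp_{d+1}(n^{O(1)})$.

*Proof sketch.* Apart from the dates of its signals, a history has only exponentially many relevant descriptions. The dates define $d$ nested partitions of the connected part, and each partition costs one further exponential.

**Lemma 6.** If $\mathcal S$ is hierarchical or $N=1$, then a domain in $\mathcal D(\mathcal S,N)$ of width greater than $\exp_{d+1}(n)$ can be computed in time $n^{O(1)}$.

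*Proof sketch.* Create all valuations of $n+1$ atoms silently. Then, for $d$ audiences in increasing order, devote one date to each nonempty set of the objects built so far.

**Lemma 7.** If $\mathcal S$ is not hierarchical and $N\geq2$, then $\mathcal D(\mathcal S,N)$ contains a domain of infinite width, with propositional pre- and postconditions.

*Proof sketch.* Histories with two signals on consecutive dates link up into arbitrarily long paths.

**Theorem 3.** For every finite signal system $\mathcal S$ and every $N\geq1$, the problem $\mathsf{PlanEx}\text{-}\mathcal D(\mathcal S,N)$ is $(1+\min(N,\ell))$-EXPSPACE-complete if $\mathcal S$ is hierarchical or $N=1$. Otherwise it is undecidable, already for one fixed domain.

*Proof.* Membership follows from Lemma 5 and Theorem 2(1). Hardness for space $\exp_{d+1}(n^c)$ follows from Lemma 6, applied to $n^c$, and Theorem 2(2). Undecidability follows from Lemma 7 and Theorem 2(3). ∎

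**Examples.** Let a signal be the set $J\subseteq I$ of agents who pay attention, with $\emptyset$ silent. Let each $i$ watch a set of agents $O_i\ni i$, so that $J\approx_iJ'$ iff $J\cap O_i=J'\cap O_i$.

- If $O_i=I$ for all $i$, it is public who pays attention, as in [4]. Then $\ell=0$, and the problem is EXPSPACE-complete for every $N$.
- If $I=\{1,\dots,k\}$ and $O_i=\{1,\dots,i\}$, the system is hierarchical and the problem is $\min(N+1,k)$-EXPSPACE-complete. Each unit of attention adds one exponential, until the agents run out.
- If $|I|\geq2$ and $O_i=\{i\}$, then (H1) fails, and the problem is undecidable for $N\geq2$.

Undecidability also arises when only one agent $a$ ever pays attention, but cannot tell whether $b$ sees her do so. The audiences $\{a\}$ and $\{a,b\}$ are then nested, but (H2) fails.

## 5 Final Remarks

Theorem 2 shows that, for a class of S5 domains closed under bookkeeping, no symbolic representation yields decidability unless the states are bounded. When they are bounded, the problem is hard for nearly the space that forward search uses. The theorem applies to classes that are not defined by a logic or by a set of event frames. For instance, public attention admits every S5 initial frame and every S5 event frame, since all events of an action may carry the same non-silent signal. Its decidability is due to the budget alone.

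Modal depth one in the notes cannot be lowered. The propositional domains are closed under bookkeeping with propositional notes, and include domains of infinite width by Lemma 7. Yet their plan existence problem is decidable [16].

Our lower bounds use postconditions. They therefore do not settle the conjecture of [4] that No Free Lunch planning, which has no factual change, is NP-complete. The proof of Theorem 1 also uses equivalence relations, both to find owners and to pass information in both directions along the tree. We do not know whether it holds for arbitrary relations. Finally, one may let the available signals depend on the signals sent before. Theorem 2 covers the resulting classes, but we have no procedure for deciding whether all their domains have finite width.

## Proof Appendix

**Proof of Lemma 5.** Consider a reachable state, before contraction. Its worlds are histories $u=(u_0,e_1,\dots,e_t)$, with $u_0$ an initial world. By (A1), each history has at most $N$ non-silent events.

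The *record* of $u$ consists of $u_0$, the valuation at $u$, and the list of its non-silent events in order, *without their dates*. The number $\rho$ of possible records is at most $n\cdot2^n\cdot(n+1)^N$.

*Step 1: describing the relations.* Suppose first that $\mathcal S$ is hierarchical. Let $A_1\supsetneq\dots\supsetneq A_r$ be the audiences other than $\emptyset$ and $I$ that occur in $u$. Then $r\le d$. Define sets of dates as follows:

- $c_0(u)$ is the set of dates in $u$ with audience $I$;
- $c_j(u)$, for $1\le j\le r$, is the set of dates in $u$ with audience $A_j$;
- $c_j(u)=\emptyset$ for $r<j\le d$.

Write $u\equiv_jv$ if $c_0,\dots,c_j$ agree on $u$ and $v$. Let $j_i(u)$ be the number of the sets $A_1,\dots,A_r$ that contain $i$. This number depends only on the record of $u$. We claim that $uR_iv$ iff

- (a) $u_0R_iv_0$, and the lists of events whose signals $i$ notices in $u$ and in $v$ have equal length and are $Q_i$-related entry by entry; and
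- (b) $u\equiv_{j_i(u)}v$.

If $uR_iv$, then by (A2) agent $i$ notices signals at the same dates in both histories. By (H2), the audiences at these dates agree. This gives (a) and (b).

Conversely, (a), (A2) and (H2) show that the same audiences containing $i$ occur in $u$ and in $v$. By (b), $i$ then notices signals at the same dates in both. At those dates the events are $Q_i$-related by (a), and at all other dates by (A3). So $uR_iv$.

Suppose instead that $N=1$ and $\mathcal S$ is not hierarchical. Then $\ell\geq1$, so $d=1$. Let $c_0(u)=\emptyset$, and let $c_1(u)$ be the set of non-silent dates of $u$, which has at most one member. Let $j_i(u)$ be $1$ if $i$ notices a signal in $u$, and $0$ otherwise. The same description of $R_i$ then follows directly from (A2) and (A3).

In both cases, (a) depends only on the two records.

*Step 2: a bisimulation.* Let $\tau_{d+1}(u)$ be the record of $u$, and for $j=d,\dots,0$ let
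$$\tau_j(u)=\{\tau_{j+1}(v):v\equiv_ju\},$$
where $v$ ranges over the worlds of the state. For $j\le d$, the map $\tau_j$ is constant on $\equiv_j$-classes. We show that agreement on all of $\tau_0,\dots,\tau_{d+1}$ is a bisimulation. It is symmetric, and it respects atoms because records include valuations.

Let $u$ and $u'$ agree, let $uR_iv$, and put $j=j_i(u)=j_i(u')$. By (b), $\tau_k(v)=\tau_k(u)=\tau_k(u')$ for all $k\le j$. Put $v_j=u'$. For $k=j,\dots,d$ in turn, use $\tau_k(v_k)=\tau_k(v)$ to choose a world $v_{k+1}\equiv_kv_k$ with $\tau_{k+1}(v_{k+1})=\tau_{k+1}(v)$.

Since the partitions are nested, $v'=v_{d+1}$ agrees with $v$ on every $\tau_k$, and $v'\equiv_ju'$. The pair $(u',v')$ has the same records as $(u,v)$, so it satisfies (a) as well as (b). Hence $u'R_iv'$.

*Step 3: counting.* Every $R_i$ is contained in $\equiv_0$, so $\tau_0$ is constant on the connected part. For $1\le j\le d+1$, the map $\tau_j$ takes at most $\exp_{d+1-j}(\rho)$ values. So the contraction has at most $\exp_d(\rho)^{d+1}\le\exp_{d+1}(n^{O(1)})$ worlds. ∎

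In the two remaining proofs, events of one action are $Q_i$-related iff their signals are $\approx_i$-related, so that (A2) and (A3) hold. Events change $\alpha$ as (A1) prescribes.

**Proof of Lemma 6.** Choose signals $g_1,\dots,g_d$ whose audiences $A_k=\mathrm{aud}(g_k)$ satisfy
$$I=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_d\supsetneq A_{d+1}=\emptyset.$$
This is possible by (H1), or because $d\le1$ when $N=1$. For $0\le k\le d$, choose $a_k\in A_k\setminus A_{k+1}$. Among the chosen signals, $a_k$ notices exactly $g_1,\dots,g_k$.

Let $B_{d+1}$ be the set of valuations of atoms $p_0,\dots,p_n$. For $k=d,\dots,1$, let $B_k$ be the set of nonempty subsets of $B_{k+1}$. Then $|B_1|>\exp_{d+1}(n)$.

For $\sigma\in B_{d+1}$, let $\chi_\sigma$ be the conjunction of literals that describes $\sigma$. For $\sigma\in B_k$ with $k\le d$, let
$$\chi_\sigma=\bigwedge_{\tau\in\sigma}\hat K_{a_k}\chi_\tau\wedge\bigwedge_{\tau\in B_{k+1}\setminus\sigma}\neg\hat K_{a_k}\chi_\tau.$$
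For $1\le k\le d+1$, let $\lambda_k$ be the atom $(\alpha=N-(d+1-k))$.

*The domain.* There are further atoms $mark,r_1,\dots,r_{d+1}$. The initial state has one world, where only $(\alpha=N)$ holds. The actions are:

- for $j\le n$, a *toss* with two silent events of precondition $\top$, which make $p_j$ true and false respectively, the first being actual;
- for $1\le k\le d$, an action $\mathsf{copy}_k$ with a silent actual event of precondition $\top$, and an event with signal $g_k$ and precondition $mark\wedge\neg(\alpha=0)$;
- for all meaningful indices and both signs, the notes
$$r_k:=\top,\qquad r_{d+1}:=r_{d+1}\wedge\pm p_j,\qquad r_k:=r_k\wedge\pm\hat K_{a_k}r_{k+1},$$
$$mark:=\bot,\qquad mark:=mark\vee(\lambda_k\wedge r_k).$$

This domain is computable in time $n^{O(1)}$. By downward induction on $k$, the notes can store any $\chi_\sigma$ with $\sigma\in B_k$ in $r_k$, one conjunct at a time, while changing only $r_k,\dots,r_{d+1}$.

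*The plan.* Apply each toss once. Then, for $k=d,\dots,1$ and for each $\sigma\in B_k$ in turn, use notes to set $mark$ to
$$\lambda_{k+1}\wedge\bigvee_{\tau\in\sigma}\chi_\tau,$$
and apply $\mathsf{copy}_k$. Call the date of this application the date of $\sigma$.

By downward induction on $k$, the following hold from the end of round $k$ onwards, where the tosses count as round $d+1$.

1. The worlds that satisfy $\lambda_k$ correspond bijectively to the chains $\sigma_{d+1}\in\sigma_d\in\dots\in\sigma_k$ with $\sigma_l\in B_l$. Such a world has valuation $\sigma_{d+1}$ on $p_0,\dots,p_n$. Its non-silent signals are $g_l$ at the date of $\sigma_l$, for $k\le l\le d$.
2. For $k\le l\le d$, the $R_{a_l}$-class of such a world consists of the $\lambda_k$-worlds with the same $\sigma_k,\dots,\sigma_l$.
3. For $k\le l\le d+1$ and $\sigma\in B_l$, such a world satisfies $\chi_\sigma$ iff $\sigma_l=\sigma$.

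These are clear for $k=d+1$. For $k\le d$, item 1 follows from items 1 and 3 for $k+1$ and the choice of $mark$. Item 2 holds because $a_l$ sees exactly the dates of $g_1,\dots,g_l$. In the class of item 2, $\sigma_{l+1}$ ranges over exactly the members of $\sigma_l$, since all the sets involved are nonempty. This gives item 3 by downward induction on $l$.

At the end, every $\chi_\sigma$ with $\sigma\in B_1$ holds somewhere, and these formulas are mutually exclusive. Agent $a_0$ has noticed nothing, so the state is connected. Its contraction therefore has at least $|B_1|$ worlds. ∎

**Proof of Lemma 7.** Since $\mathcal S$ is not hierarchical, there are non-silent signals $g,h$, an agent $a$ who notices $g$ but not $h$, and an agent $b$ such that either

- (i) $b$ notices $h$ but not $g$, or
- (ii) $b$ notices both, and $g\approx_bh$.

A failure of (H1) gives (i), and a failure of (H2) gives (ii).

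Take atoms $p_g,p_h$ and a single initial world, where only $(\alpha=2)$ holds. Take three events, with signals $0$, $g$, $h$ and respective preconditions
$$\top,\qquad\neg(\alpha=0)\wedge\big((\alpha=2)\vee p_h\big),\qquad\neg(\alpha=0)\wedge\big((\alpha=2)\vee p_g\big).$$
Each event makes $p_g$ true iff its signal is $g$, and $p_h$ true iff its signal is $h$. The domain has three copies of this event model as its actions, one for each choice of actual event.

Apply $n\geq2$ actions, with actual signals $g,h,0,\dots,0$. Call a world *spent* if it satisfies $(\alpha=0)$. For $1\le t<n$, let $u_t$ be the history with $g$ at date $t$ and $h$ at date $t+1$, and let $v_t$ be the history with these two signals exchanged. These are exactly the spent worlds, and $u_1$ is actual. A spent world satisfies $p_g\vee p_h$ iff its index is $n-1$.

For $t<n-1$ we have $v_t\,R_a\,u_{t+1}$. We also have $u_t\,R_b\,v_{t+1}$ in case (i), and $u_t\,R_b\,v_t$ in case (ii). So from every spent world $u$, some $(R_a\cup R_b)$-path through spent worlds reaches $p_g\vee p_h$. Let $\delta(u)$ be the least length of such a path. Bisimilar spent worlds have the same value of $\delta$.

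In every spent world, each of $a$ and $b$ notices at least one of the two signals. A step along $R_a$ or $R_b$ preserves the date of that signal, so it changes the index by at most one. Hence $\delta(u_1)\geq n-2$. A shortest path from $u_1$ thus contains at least $n-1$ pairwise non-bisimilar worlds of the connected part. As $n$ is arbitrary, the width is infinite. ∎

## References

1. Achilleos, A.: An Undecidability Proof for the Plan Existence Problem. arXiv:2604.22736 (2026)
2. Aho, A.V., Hopcroft, J.E., Ullman, J.D.: The Design and Analysis of Computer Algorithms. Addison-Wesley (1974)
3. Aucher, G., Bolander, T.: Undecidability in Epistemic Planning. In: IJCAI, pp. 27–33 (2013)
4. Belardinelli, G., Rendsvig, R.K.: Epistemic Planning with Attention as a Bounded Resource. arXiv:2105.09976 (2021)
5. Bolander, T., Andersen, M.B.: Epistemic Planning for Single- and Multi-Agent Systems. Journal of Applied Non-Classical Logics 21(1), 9–34 (2011)
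6. Bolander, T., Charrier, T., Pinchinat, S., Schwarzentruber, F.: DEL-Based Epistemic Planning: Decidability and Complexity. Artificial Intelligence 287, 103304 (2020)
7. Cohen, R., Fraigniaud, P., Ilcinkas, D., Korman, A., Peleg, D.: Label-Guided Graph Exploration by a Finite Automaton. ACM Transactions on Algorithms 4(4) (2008)
8. Emek, Y., Wattenhofer, R.: Stone Age Distributed Computing. In: PODC (2013)
9. Finkbeiner, B., Schewe, S.: Uniform Distributed Synthesis. In: LICS (2005)
10. Haslum, P., Jonsson, P.: Some Results on the Complexity of Planning with Incomplete Information. In: ECP (1999)
11. Kuusisto, A.: Modal Logic and Distributed Message Passing Automata. In: CSL (2013)
12. Peterson, G.L., Reif, J.H.: Multiple-Person Alternation. In: FOCS (1979)
13. Savitch, W.J.: Relationships between Nondeterministic and Deterministic Tape Complexities. Journal of Computer and System Sciences 4(2), 177–192 (1970)
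14. Stockmeyer, L.J.: The Complexity of Decision Problems in Automata Theory and Logic. PhD thesis, MIT (1974)
15. Tarjan, R.: Depth-First Search and Linear Graph Algorithms. SIAM Journal on Computing 1(2), 146–160 (1972)
16. Yu, Q., Wen, X., Liu, Y.: Multi-Agent Epistemic Explanatory Diagnosis via Reasoning about Actions. In: IJCAI (2013)
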